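\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\allowdisplaybreaks

\title{Private Computation of Symmetric Functions: Exact Many-User Trade-Offs between Communication, Randomness, and Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion center evaluates a symmetric function of the inputs of $L$ users, such as the winner of a vote. The inputs are i.i.d.\ over a finite alphabet, each user sends one message with the help of correlated keys, and the messages may reveal at most $\lambda$ bits per user and per evaluation beyond the function value. We determine the exact region of communication, local randomness, global randomness, and leakage rates as $L\to\infty$, when vanishing error is required on inputs whose empirical distribution is near the true one. The result covers every sequence of symmetric functions that meets a convergence condition, and this condition always holds along a subsequence. The region is single-letter and depends on the functions only through an abelian group that records their periods. For integer sums, modular sums, and votes between equally likely candidates, it is attained with zero error on all inputs. In such a vote, announcing the winner costs asymptotically as much as announcing the whole tally.

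We also prove bounds for finite $L$. With $k$ equally likely candidates and $L$ large, the optimal communication is $\frac{k-1}{2}\log\frac1\lambda+O(1)$ bits per user whenever $L^{-1/2}\log^2L\le\lambda\le1$. For the majority of fair bits, $\Omega(\log L)$ bits per user remain necessary with block coding, any fixed error probability below $1/2$, and a total leakage of $L^{1-c}$ bits per evaluation, for any fixed $c>0$.
\end{abstract}

\section{Introduction}

Secure aggregation lets a fusion center learn the sum of private inputs from masked messages \cite{bonawitz,zhao}. Chou, Kliewer, and Yener \cite{cky} asked how much communication and randomness can be saved if a controlled amount of information may leak. They answered the question for the modulo-two sum of uniform bits. In that case it is optimal to send some bits in the clear and to protect the others perfectly. The randomness decreases linearly with the leakage, and the communication stays at one bit per user.

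Leakage saves no communication there because privacy costs none. The situation changes for an integer sum, a histogram, or a vote, where perfect privacy makes the messages grow with the number of users $L$. In this paper, we answer the question of \cite{cky}, in the limit of many users, for symmetric functions of i.i.d.\ inputs over any finite alphabet. Rates are entropies, and the leakage $\lambda$ is counted per user and per evaluation. Correctness is required when the tally of the inputs is within a small linear distance of its mean.

The first contribution is the exact rate region (Theorem~\ref{thcap}). After passing to a subsequence if needed, the periods of the functions near the mean tally form a lattice, and the tallies modulo this lattice form an abelian group $G$. We show that no protocol does better than adding independent, generally non-uniform masks in $G$ and disclosing the sum of the masks. One choice of masks approaches the minimal communication, local randomness, and global randomness simultaneously. If $G$ is finite, the three rates equal $\log|G|$ at $\lambda=0$. If $G$ has rank $g\ge1$, they grow as $\frac g2\log\frac1\lambda$. For sums, and for votes between equally likely candidates, the optimal rates are attained with no error on any input.

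The second contribution is a converse for a finite number of users (Theorem~\ref{thfin}). For votes between equally likely candidates, it is tight up to an additive constant when $L^{-1/2}\log^2L\le\lambda\le1$. For the majority of fair bits with polynomially small $\lambda$, it gives a total communication of $\Omega(L\log L)$ bits per evaluation, for every block length and every fixed error probability below $1/2$.

The difficulty in the converse is that the output may be a single bit, so that comparing a message with the output gives almost nothing. We hand the fusion center a second message from each of $o(L)$ users. By combining first and second messages, it can evaluate the function at many shifts of the tally. Together with a noisy version of the tally, these values determine the tally in $G$. This step would destroy perfect privacy, but it uses a negligible part of a leakage budget. The model of \cite{cky} is therefore what makes it possible to reduce every function to a sum.

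\emph{Related work}: For uniform inputs and sums over a finite field, the optimal rates are given for every $L$ in \cite{zhao} without leakage, and for bits in \cite{cky} with leakage. Without leakage, three-party computation from non-uniform sources is studied in \cite{ddmp,dpp}. Chen \emph{et al.} \cite[Lemma~3.1]{chen} show, under their exact security conditions, that each message has at least the entropy of the sum. Proposition~\ref{propmain} starts from the same comparison.

With no leakage and no collusion, our model is that of private simultaneous messages \cite{fkn}. Superlinear lower bounds for symmetric Boolean functions in that model are recent. Holmgren and Wu \cite{hw} proved one for OR. Ball, Crawford-Kahrl, Podolskii, and Prior \cite{bcpp} proved a bound of $(1-o(1))L\log L$ for support-private protocols for OR, deduced a bound of order $L\log L$ for majority, and obtained $\Omega(L\log q)$ for counting modulo $q$. An upper bound of $L\,2^{O((\log\log L)^2)}$ holds for all symmetric Boolean functions \cite[Th.~33]{quasi}. We do not improve the bound of \cite{bcpp} for majority in its own setting. Our bound tolerates leakage, errors, and block coding, and it cannot be obtained through OR (Remark~\ref{remor}).

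Several tools come from earlier work. Using several messages of a user to evaluate restrictions of the function appears in \cite{bhilm} and in the residual functions of \cite{nimpc}. Our single-letter function and its tensorization follow Mrs.\ Gerber's lemma \cite{wz} and the conditional entropy bound of Witsenhausen and Wyner \cite{ww}. Non-uniform masks that cancel in a sum are used for differential privacy, e.g., in \cite{gopa}.

Section~\ref{secps} defines the problem and Section~\ref{secmr} states the results. Sections~\ref{seccv} and~\ref{secfin} prove the converses, Section~\ref{secach} proves achievability, and Section~\ref{seccl} lists what remains open.

\section{Problem Statement}\label{secps}

Notation: Logarithms are in base two, $[a]\triangleq\{1,\dots,a\}$, $h_b$ is the binary entropy, and $\|\cdot\|$ is the maximum norm. We write $X_{\mathcal T}\triangleq(X_l)_{l\in\mathcal T}$.

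We identify an alphabet of size $r+1\ge2$ with the set $\mathcal A\triangleq\{0,e_1,\dots,e_r\}\subset\mathbb Z^r$, where the $e_j$ are the unit vectors. Fix a distribution $P$ on $\mathcal A$ with mean $\mu$ and smallest probability $p>0$, and let $A\sim P$. A symmetric function of $L$ symbols is then a function $f$ of their sum, which we call the \emph{tally}. The tally lies in
$\Delta_L\triangleq\{t\in\mathbb Z_{\ge0}^r:\sum_jt_j\le L\}$.

User $l\in[L]$ holds $S_l=(S_{l,i})_{i\in[n]}$, and all the $S_{l,i}$ are i.i.d.\ with law $P$. Let $\Sigma\triangleq\sum_lS_l=(\Sigma_i)_{i\in[n]}$. The fusion center wants $F\triangleq(f(\Sigma_i))_{i\in[n]}$.

\begin{defn}
A protocol of block length $n$ consists of
\begin{itemize}
\item global randomness $U$, finite-valued and independent of $S_{[L]}$;
\item local randomness $K_l$, a function of $U$, for each $l\in[L]$;
\item messages $X_l\triangleq\phi_l(K_l,S_l)$, $l\in[L]$, for deterministic encoders $\phi_l$;
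\item an estimate $\hat F\triangleq d(X_{[L]})$, for a deterministic decoder $d$.
\end{itemize}
Its rates per user are
\[
R^{(X)}\triangleq\frac{\sum_lH(X_l)}{nL},\qquad R^{(K)}\triangleq\frac{\sum_lH(K_l)}{nL},\qquad R^{(U)}\triangleq\frac{H(U)}{nL}.
\]
\end{defn}

\begin{defn}
A protocol is $(\lambda,T)$-private if
\begin{align}
\max_{\mathcal T\subseteq[L]:|\mathcal T|\le T}I(S_{[L]};X_{[L]}|F,S_{\mathcal T},K_{\mathcal T})\le nL\lambda.\label{eqpriv}
\end{align}
It is $(\gamma,\epsilon)$-correct if, for all $i\in[n]$ and all $s\in\mathcal A^L$ with $\|\sum_ls_l-L\mu\|\le\gamma L$,
\begin{align}
\mathbb P\big[\hat F_i\ne F_i\,\big|\,(S_{l,i})_{l\in[L]}=s\big]\le\epsilon.\label{eqcor}
\end{align}
It is zero-error if it is $(1,0)$-correct, that is, if $\hat F=F$ always.
\end{defn}

\begin{defn}\label{defach}
Let $L$ range over an infinite set of integers, and fix functions $f_L$ on $\Delta_L$ and collusion thresholds $T_L$. A tuple $(R_X,R_K,R_U,\lambda)\in[0,\infty)^4$ is achievable if, for some $\gamma>0$ and all large $L$, there is a $(\lambda_L,T_L)$-private and $(\gamma,\epsilon_L)$-correct protocol for $f_L$, of any block length, such that $\epsilon_L\to0$ and, componentwise,
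\[
\limsup_{L\to\infty}\,(R^{(X)},R^{(K)},R^{(U)},\lambda_L)\le(R_X,R_K,R_U,\lambda).
\]
\end{defn}

\begin{ex}[Setting of \cite{cky}]\label{excky}
Let $r=1$, let $P$ be uniform, and let $f(t)=t\bmod2$. Then \eqref{eqpriv} is the constraint of \cite{cky} with $\delta=L\lambda$. For $\lambda\le1$, the optimal rates found there tend to $(1,1-\lambda,1-\lambda)$ in our normalization.
\end{ex}

\begin{rem}
Entropies are at most lengths, so our converses apply to the fixed-length protocols of \cite{cky}. In the achievability results, entropies correspond to expected message lengths and expected numbers of fair bits \cite[Ch.~5]{ct}. The converses also apply to codes whose block error probability vanishes as $n\to\infty$ for each $L$, since \eqref{eqcor} holds with $\gamma=1$ and $\epsilon=p^{-L}\,\mathbb P[\hat F\ne F]$.
\end{rem}

\section{Main results}\label{secmr}

\subsection{Preliminaries}

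For $v\in\mathbb Z^r$, we measure how far from the mean one must go to see that $v$ is not a period of $f_L$:
\[
\rho_L(v)\triangleq\min\{\|t-L\mu\|:\ t,t+v\in\Delta_L,\ f_L(t+v)\ne f_L(t)\},
\]
with $\rho_L(v)\triangleq L$ if there is no such $t$.

\begin{defn}
The sequence $(f_L)$ is regular if $\rho_L(v)/L$ converges for every $v\in\mathbb Z^r$. Its period lattice is then $\Lambda\triangleq\{v:\lim_L\rho_L(v)/L>0\}$.
\end{defn}

Since $\rho_L(v)/L\in[0,1]$ and $\mathbb Z^r$ is countable, every sequence has a regular subsequence.

\begin{lem}\label{lemper}
If $(f_L)$ is regular, then $\Lambda$ is a subgroup of $\mathbb Z^r$. Moreover, there is $\gamma>0$ such that, for large $L$, $f_L(t)=f_L(t')$ whenever $t-t'\in\Lambda$ and both $t$ and $t'$ are within $\gamma L$ of $L\mu$.
\end{lem}
\begin{proof}
See Appendix~\ref{appper}.
\end{proof}

We call $G\triangleq\mathbb Z^r/\Lambda$ the \emph{group} of $(f_L)$. A bar denotes reduction modulo $\Lambda$, applied symbol by symbol to sequences. For any quotient $G$ of $\mathbb Z^r$ and any $\lambda\ge0$, define
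\begin{align}
\kappa_G(\lambda)&\triangleq\inf\{H(Z|V):\ I(\bar A;\bar A+Z|V)\le\lambda\},\label{eqkappa}\\
\chi_G(\lambda)&\triangleq\kappa_G(\lambda)+\min\{\lambda,H(\bar A)\}.\nonumber
\end{align}
The infimum is over finitely supported pairs $(Z,V)$, independent of $A$, with $Z\in G$, and $\inf\emptyset=\infty$. For such pairs,
\begin{align}
I(\bar A;\bar A+Z|V)=H(\bar A+Z|V)-H(Z|V).\label{eqid}
\end{align}

\begin{lem}\label{lemkappa}
Write $G\cong\mathbb Z^g\times G_0$ with $G_0$ finite.
\begin{enumerate}[(i)]
\item The functions $\kappa_G,\chi_G:[0,\infty)\to[0,\infty]$ are convex, non-increasing, and right-continuous. Both equal $\log|G|$ at $0$.
\item There is $c=c(P,G)$ such that $\kappa_G(\lambda)\ge\frac g2\log\frac1\lambda-c$ for $\lambda>0$, and $\chi_G(\lambda)\le\frac g2\log\frac1\lambda+c$ for $0<\lambda\le1$.
\item There is $c_0=c_0(P)$ such that, for every integer $D\ge1$, some random variable $\zeta_D\in[D]^r$, independent of $A$, satisfies $I(A;A\pm\zeta_D)\le c_0/D^2$ for both signs.
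\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{appkappa}.
\end{proof}

\subsection{Converse results}

\begin{thm}[Converse for many users]\label{thcv}
Let $(f_L)$ be regular with group $G$. Any sequence of protocols that achieves $(R_X,R_K,R_U,\lambda)$ satisfies
\[
\liminf_{L\to\infty}\frac{H(X_{[L]})}{nL}\ge\chi_G(\lambda),\qquad\liminf_{L\to\infty}\frac{H(K_{[L]})}{nL}\ge\kappa_G(\lambda).
\]
In particular, $R_X\ge\chi_G(\lambda)$ and $\min\{R_K,R_U\}\ge\kappa_G(\lambda)$.
\end{thm}
\begin{proof}
See Section~\ref{seccv}.
\end{proof}

For the next result, let $\sigma_L\triangleq L^{-1/2}\log^2L$.

\begin{thm}[Converse for finite $L$]\label{thfin}
Fix $P$ and $\gamma>0$. There is a constant $C$ such that the following holds for all $L\ge2$, all block lengths, and all $(\lambda,0)$-private, $(\gamma,\epsilon)$-correct protocols for a function $f_L$.
\begin{enumerate}[(i)]
\item Let $q\ge1$ be an integer such that $\rho_L(v)\le\sqrt L$ whenever $0<\|v\|\le q$. If $\epsilon\le L^{-r}$, then
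\[
R^{(X)}\ge\frac r2\log\frac1{\lambda+q^{-2}+\sigma_L}-C.
\]
\item Let $r=1$, let $P$ be uniform, and let $f_L(t)=\mathbf 1\{t>L/2\}$. If $\epsilon\le1/2$, then
\[
R^{(X)}\ge\frac{1-h_b(\epsilon)}2\log\frac1{\lambda+\sigma_L}-C.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{secfin}.
\end{proof}

\begin{rem}\label{remor}
Part (ii) has no analogue for OR, because of the following well-known protocol. The users hold additive shares of $0\in\mathbb F_2^j$. Each user sends its share if its bit is $0$, and an independent uniform vector otherwise. This is $(0,0)$-private and $(1,2^{-j})$-correct at the constant rate $j$.
\end{rem}

\subsection{Capacity results}

\begin{thm}[Rate region]\label{thcap}
Let $(f_L)$ be regular with group $G$, and let $(T_L)$ be arbitrary. Then $(R_X,R_K,R_U,\lambda)$ is achievable if and only if
\[
R_X\ge\chi_G(\lambda),\qquad R_K\ge\kappa_G(\lambda),\qquad R_U\ge\kappa_G(\lambda).
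\]
The protocols can be chosen so that the limits $R_X$ and $R_K$ hold for each user separately. If $f_L(t)$ depends only on $\bar t$ on all of $\Delta_L$, and in particular if $\Lambda=\{0\}$, they can also be chosen zero-error.
\end{thm}
\begin{proof}
See Section~\ref{secach}.
\end{proof}

Thus, vanishing leakage per user is compatible with bounded rates if and only if $G$ is finite. The zero-error statement applies to each of the next three examples.

\begin{ex}[Modular counting]
Let the inputs be Bernoulli$(\beta)$, $0<\beta<1$, and let $f_L$ be the restriction of a fixed function on $\mathbb Z$ with least period $q$. Then $\rho_L(v)=L$ if $q$ divides $v$, and $\rho_L(v)\le q$ for large $L$ otherwise. Hence $G=\mathbb Z_q$. At $\lambda=0$ the three optimal rates are exactly $\log q$, even if the output is one bit.

For $q=2$ the region is explicit. Let $\beta*a\triangleq\beta(1-a)+a(1-\beta)$. Mrs.\ Gerber's lemma \cite{wz} states that $H(Z|V)=h_b(a)$ implies $H(\bar A+Z|V)\ge h_b(\beta*a)$, with equality when $Z$ is Bernoulli$(a)$ and $V$ is constant. The region therefore consists of the tuples that dominate
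\[
\big(h_b(\beta*a),\ h_b(a),\ h_b(a),\ h_b(\beta*a)-h_b(a)\big)
\]
for some $a\in[0,1/2]$. The case $\beta=1/2$ is Example~\ref{excky}.
\end{ex}

\begin{ex}[Integer sums]
Suppose that the symbols stand for distinct integers $a_0,\dots,a_r$, and that $f_L$ is the sum of the inputs. Then $\Lambda$ is the kernel of $v\mapsto\sum_jv_j(a_j-a_0)$, and $G\cong\mathbb Z$. For $0<\lambda\le1$, the optimal rates are $\frac12\log\frac1\lambda+O(1)$. Any fixed leakage per user thus removes the growth of the rates with $L$.
\end{ex}

\begin{ex}[Voting]\label{exvote}
Let $P$ be uniform over $k=r+1$ candidates, and let $f_L$ return a candidate with the most votes, with ties broken by any function of the tally. Take a tally $t_0$ whose $k$ counts differ by at most one. A shift $v\ne0$ changes the $k$ counts by integers that sum to zero. The winner at $t_0+2v$ is a candidate with the largest change, and the winner at $t_0-2v$ is one with the smallest. These differ, so
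\begin{align}
\rho_L(v)\le1+2\|v\|\label{eqvote}
\end{align}
whenever $t_0\pm2v\in\Delta_L$. Hence $G=\mathbb Z^{k-1}$. This is also the group of the function $t\mapsto t$, so the winner and the full tally have the same rate region.
\end{ex}

\begin{cor}\label{corvote}
In Example~\ref{exvote}, let $L$ be large, $T$ arbitrary, and $\sigma_L\le\lambda\le1$. The infimum of $R^{(X)}$ over zero-error $(\lambda,T)$-private protocols is $\frac{k-1}2\log\frac1\lambda+O(1)$. For $\lambda<\sigma_L$, it is at least $\frac{k-1}4\log L-O(\log\log L)$. The implied constants depend only on $k$.
\end{cor}
\begin{proof}
See Section~\ref{secach}.
\end{proof}

\begin{rem}\label{remfar}
If the functions are constant within a linear distance of the mean, as OR is, then $G$ is trivial and the optimal rates are zero. This is because Definition~\ref{defach} asks nothing of tallies far from the mean. If correctness is required on all inputs and $f_L$ does not factor through $G$, our region is only an outer bound.
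\end{rem}

\subsection{Connection with secret sharing}

For the sum of uniform bits, \cite[Th.~4]{cky} shows under a leakage symmetry condition that optimal keys are the shares of a ramp secret sharing scheme. The information profile of such a scheme is also forced, asymptotically, for other functions.

\begin{cor}
Let $(f_L)$ be regular, and let $\kappa\triangleq\kappa_G(\lambda)\in(0,\infty)$. Consider protocols that achieve $(R_X,\kappa,\kappa,\lambda)$ with $\max_lH(K_l)/n\le\kappa+o(1)$. Then, uniformly over $\mathcal T\subseteq[L]$,
\[
\frac{I(U;K_{\mathcal T})}{H(U)}=\frac{|\mathcal T|}L+o(1).
\]
\end{cor}
\begin{proof}
By Theorem~\ref{thcv}, both $H(U)$ and $H(K_{[L]})$ equal $nL(\kappa+o(1))$. Subadditivity gives $H(K_{\mathcal T})\le n|\mathcal T|\kappa+o(nL)$. The same bound for $\mathcal T^c$ gives $H(K_{\mathcal T})\ge H(K_{[L]})-H(K_{\mathcal T^c})\ge n|\mathcal T|\kappa-o(nL)$. Finally, $I(U;K_{\mathcal T})=H(K_{\mathcal T})$.
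\end{proof}

\section{Proof of Theorem \ref{thcv}}\label{seccv}

Until Section~\ref{seclim}, we fix $L$ and a $(\lambda,0)$-private, $(\gamma,\epsilon)$-correct protocol for $f=f_L$. We also fix an arbitrary subgroup $\Lambda$ of $\mathbb Z^r$ with quotient $G$, and integers $D\ge1$ and $1\le m\le\min\{\gamma,1/2\}L$.

\subsection{An enlarged view and its leakage}

Let $\mathcal H$ be a set of $m$ users with the smallest values of $H(X_l)$, and let $\mathcal M\triangleq[L]\setminus\mathcal H$. For $j\in\mathcal H$, draw a second input $S'_j\sim P^n$ and encode it with the same key, $X'_j\triangleq\phi_j(K_j,S'_j)$. Let $\xi=(\xi_i)_{i\in[n]}$ consist of i.i.d.\ copies of $\zeta_D$ from Lemma~\ref{lemkappa}(iii). The variables $S'_j$ and $\xi$ are independent of each other and of $(U,S_{[L]})$. For $l\in\mathcal M$, define
\[
W\triangleq(S_{\mathcal H},S'_{\mathcal H},X'_{\mathcal H}),\qquad Y_l\triangleq\Sigma-S_l+\xi,\qquad V_l\triangleq(X_{[L]\setminus\{l\}},W,Y_l).
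\]
Note that $(\Sigma-S_l,V_l)$ is independent of $S_l$. Set
\begin{align}
\lambda'&\triangleq\frac{L\lambda+mR^{(X)}+2r\log(L+1)}{L-m}+\frac{c_0}{D^2},\label{eqlp}\\
\theta&\triangleq\max_{l\in\mathcal M}\frac1nH(\bar\Sigma|X_l,V_l).\nonumber
\end{align}
We have $H(F)\le H(\Sigma)\le nr\log(L+1)$. Hence \eqref{eqpriv} with $\mathcal T=\emptyset$ gives
\begin{align}
I(S_{[L]};X_{[L]})\le nL\lambda+nr\log(L+1).\label{eqtot}
\end{align}

\begin{lem}\label{lemleak}
We have $\sum_{l\in\mathcal M}I(S_l;\Sigma,V_l)\le n(L-m)\lambda'$.
\end{lem}
\begin{proof}
Let $E\triangleq(\Sigma,X_{[L]},W)$. Since $Y_l=\Sigma-(S_l-\xi)$, the pair $(\Sigma,V_l)$ is a function of $(E,S_l-\xi)$. The variables $E$ and $S_l-\xi$ are independent given $S_l$. Therefore,
\[
I(S_l;\Sigma,V_l)\le I(S_l;E)+I(S_l;S_l-\xi)\le I(S_l;E)+nc_0/D^2.
\]
Next,
\begin{align*}
\sum_{l\in\mathcal M}I(S_l;E)
&\stackrel{(a)}\le I(S_{\mathcal M};E)\\
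&\le I(S_{\mathcal M};X_{[L]},S_{\mathcal H},S'_{\mathcal H})+H(X'_{\mathcal H})+H(\Sigma)\\
&\stackrel{(b)}=I(S_{\mathcal M};X_{[L]}|S_{\mathcal H})+H(X'_{\mathcal H})+H(\Sigma)\\
&\stackrel{(c)}\le nL\lambda+nmR^{(X)}+2nr\log(L+1),
\end{align*}
where
\begin{enumerate}[(a)]
\item uses the independence of the inputs;
\item uses that $S'_{\mathcal H}$ is independent of $(S_{[L]},X_{[L]})$ and that $S_{\mathcal H}$ is independent of $S_{\mathcal M}$;
\item uses \eqref{eqtot}, the equality $H(X'_j)=H(X_j)$, and the choice of $\mathcal H$.
\end{enumerate}
Combining the two bounds gives the claim.
\end{proof}

\subsection{Entropy of the messages and of the keys}

The next lemma is the usual tensorization argument \cite{wz,ww}.

\begin{lem}\label{lemtens}
Let $A^n\sim P^n$ be independent of a finitely supported pair $(Z^n,V)$ with $Z^n\in G^n$. If $I(\bar A^n;\bar A^n+Z^n|V)\le n\nu$, then $H(\bar A^n+Z^n|V)\ge n\chi_G(\nu)$.
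\end{lem}
\begin{proof}
Since $\chi_G$ is non-increasing, we may assume that the mutual information equals $n\nu$. Then
\begin{align*}
H(Z^n|V)+n\nu=H(\bar A^n+Z^n|V)
&\ge\sum_iH(\bar A_i+Z_i|V,Z^{i-1},\bar A^{i-1})\\
&=\sum_iH(\bar A_i+Z_i|V,Z^{i-1}),
\end{align*}
because $\bar A^{i-1}$ is independent of $(\bar A_i,Z^n,V)$. Let $J$ be uniform on $[n]$ and independent of everything else, and let $V^*\triangleq(J,V,Z^{J-1})$. Then $H(Z_J|V^*)=H(Z^n|V)/n$. By the display and \eqref{eqid}, the pair $(Z_J,V^*)$ is feasible in \eqref{eqkappa} at level $\nu$. Hence $H(Z^n|V)+n\nu\ge n\kappa_G(\nu)+n\nu\ge n\chi_G(\nu)$.
\end{proof}

\begin{prop}\label{propmain}
We have
\begin{align}
H(X_{[L]})&\ge n(L-m)(\chi_G(\lambda')-\theta),\label{eqX}\\
H(K_{[L]})&\ge n(L-m)(\kappa_G(\lambda')-\theta).\label{eqK}
\end{align}
\end{prop}
\begin{proof}
Let $\nu_l\triangleq I(S_l;\Sigma,V_l)/n$. Then
\begin{align*}
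H(X_{[L]})&\stackrel{(a)}\ge\sum_{l\in\mathcal M}H(X_l|V_l)\\
&\stackrel{(b)}\ge\sum_{l\in\mathcal M}\big[H(\bar\Sigma|V_l)-n\theta\big]\\
&\stackrel{(c)}\ge n\sum_{l\in\mathcal M}\big[\chi_G(\nu_l)-\theta\big]\\
&\stackrel{(d)}\ge n(L-m)(\chi_G(\lambda')-\theta),
\end{align*}
where
\begin{enumerate}[(a)]
\item follows from the chain rule, since $V_l$ contains every message other than $X_l$;
\item uses $H(X_l|V_l)\ge I(X_l;\bar\Sigma|V_l)$;
\item is Lemma~\ref{lemtens} with $A^n=S_l$, $Z^n=\bar\Sigma-\bar S_l$, and $V=V_l$;
\item uses Lemma~\ref{lemleak} and the fact that $\chi_G$ is convex and non-increasing.
\end{enumerate}
If $\lambda'\ge H(\bar A)$, then $\kappa_G(\lambda')=0$ and \eqref{eqK} is trivial. Otherwise, $\chi_G(\lambda')-\lambda'=\kappa_G(\lambda')$. The messages are functions of the keys and the inputs, so \eqref{eqtot} gives
\[
H(K_{[L]})\ge H(X_{[L]}|S_{[L]})\ge H(X_{[L]})-n(L-m)\lambda'.
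\]
Together with \eqref{eqX}, this proves \eqref{eqK}.
\end{proof}

\subsection{Recovering the tally from the enlarged view}\label{secrec}

We now use correctness to bound $\theta$. Fix $l\in\mathcal M$ and $i\in[n]$, and let $b\triangleq p^2m/2$. Let $\Omega_i$ be the collection of the $i$-th symbols of $S_{[L]}$, $S'_{\mathcal H}$, and $\xi$. Let $\mathcal G_i$ be the event, determined by $\Omega_i$, that
\begin{itemize}
\item each of the $2r$ pairs $(0,e_a)$ and $(e_a,0)$, $a\in[r]$, occurs at least $b$ times among $(S_{j,i},S'_{j,i})$, $j\in\mathcal H$; and
\item $\|\Sigma_i-L\mu\|\le b/2$.
\end{itemize}
Each such pair has probability at least $p^2$. By Hoeffding's inequality,
\begin{align}
\mathbb P[\mathcal G_i^c]\le2re^{-p^4m/2}+2re^{-p^4m^2/(8L)}\le4re^{-p^4m^2/(8L)}.\label{eqbad}
\end{align}

On $\mathcal G_i$, for every $u\in\mathbb Z^r$ with $\|u\|\le b$, some set $\mathcal J\subseteq\mathcal H$ satisfies $\sum_{j\in\mathcal J}(S'_{j,i}-S_{j,i})=u$. Take the first such set in a fixed order, or $\mathcal J=\emptyset$ if there is none. Let $Q_i(u)$ be the $i$-th output of the decoder when $X_j$ is replaced by $X'_j$ for all $j\in\mathcal J$. The whole map $Q_i$ is a function of $(X_l,V_l)$.

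\begin{lem}\label{lemquery}
For every value $\omega$ of $\Omega_i$ in $\mathcal G_i$ and every $u\in\mathbb Z^r$ with $\|u\|\le b$,
\[
\mathbb P[Q_i(u)\ne f(\Sigma_i+u)\,|\,\Omega_i=\omega]\le\epsilon.
\]
\end{lem}
\begin{proof}
Given $\Omega_i=\omega$, the set $\mathcal J$ is fixed. The decoder receives the encodings of the inputs obtained by replacing $S_j$ with $S'_j$ for $j\in\mathcal J$. The $i$-th symbols of these inputs are fixed and have tally $\Sigma_i+u$. Their other symbols are i.i.d.\ with law $P$ and independent of $U$, and the law of $U$ is unchanged. Since $\|\Sigma_i+u-L\mu\|\le3b/2\le m\le\gamma L$, \eqref{eqcor} applies.
\end{proof}

The view $V_l$ also confines $\Sigma_i$ to the box $\mathcal C\triangleq Y_{l,i}-\{0,\dots,D\}^r$, which is determined by $\Omega_i$.

\begin{lem}\label{lemtheta}
Let $w\ge0$ satisfy $w+D\le b/2$, and suppose that $\rho_L(v)\le w$ for all $v\notin\Lambda$ with $\|v\|\le D$. If
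$\tau\triangleq4re^{-p^4m^2/(8L)}+(D+1)^r\epsilon\le1/2$, then
\[
\theta\le h_b(\tau)+\tau r\log(D+1).
\]
\end{lem}
\begin{proof}
For each $v$ as in the statement, fix $t_v$ with $\|t_v-L\mu\|\le w$ and $f(t_v)\ne f(t_v+v)$. We estimate $\bar\Sigma_i$ from $(X_l,V_l)$ by running one test for each unordered pair $\{x,x'\}\subseteq\mathcal C$ with $\bar x\ne\bar x'$. Order the pair lexicographically and let $u\triangleq t_{x'-x}-x$, so that $f(x+u)\ne f(x'+u)$. Discard $x$ if $Q_i(u)\ne f(x+u)$, and discard $x'$ if $Q_i(u)\ne f(x'+u)$.

Every test discards at least one of its two points, so all surviving points lie in one coset of $\Lambda$. We output this coset, or $0$ if no point survives.

On $\mathcal G_i$, every shift used satisfies $\|u\|\le w+D+b/2\le b$, and the shifts are determined by $\Omega_i$. The true tally takes part in at most $(D+1)^r$ tests. By Lemma~\ref{lemquery}, each of them discards it with conditional probability at most $\epsilon$. With \eqref{eqbad}, the estimate is wrong with probability at most $\tau$. Given $V_l$, the variable $\bar\Sigma_i$ takes at most $(D+1)^r$ values, so Fano's inequality gives $H(\bar\Sigma_i|X_l,V_l)\le h_b(\tau)+\tau r\log(D+1)$. It remains to sum over $i$.
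\end{proof}

\subsection{Passing to the limit}\label{seclim}

Let $\Lambda$ be the period lattice of $(f_L)$, and consider protocols that achieve $(R_X,R_K,R_U,\lambda)$. They are in particular $(\lambda_L,0)$-private. Fix $D$, and let $w_L$ be the maximum of $\rho_L(v)$ over the finitely many $v\notin\Lambda$ with $\|v\|\le D$, or $0$ if there are none. By regularity, $w_L=o(L)$. Take
\[
m\triangleq\big\lceil4(w_L+D)/p^2+L^{2/3}\big\rceil=o(L).
\]
Lemma~\ref{lemtheta} applies for large $L$ with $\tau\to0$, so $\theta\to0$. The rates $R^{(X)}$ are bounded, so \eqref{eqlp} gives $\lambda'\le\lambda+2c_0/D^2$ for large $L$. By Proposition~\ref{propmain}, the two lower limits in Theorem~\ref{thcv} are at least $\chi_G(\lambda+2c_0/D^2)$ and $\kappa_G(\lambda+2c_0/D^2)$. We let $D\to\infty$ and use right-continuity.

The last claim of the theorem follows from $H(X_{[L]})\le\sum_lH(X_l)$ and $H(K_{[L]})\le\min\{\sum_lH(K_l),H(U)\}$.

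\section{Proof of Theorem \ref{thfin}}\label{secfin}

Implied constants in this section depend only on $P$ and $\gamma$. Since $\sigma_L\ge L^{-1/2}$, both claimed bounds are at most $\frac r4\log L-C$. We may therefore assume that $L$ is large and that $R^{(X)}\le r\log L$.

We apply Section~\ref{seccv} with $\Lambda=\{0\}$ and $m=\lceil\sqrt L\log L\rceil$. Then $\lambda'=O(\lambda+\sigma_L+D^{-2})$ and $\frac L{L-m}R^{(X)}\le R^{(X)}+1$. By \eqref{eqX} and Lemma~\ref{lemkappa}(ii), for every $D$,
\begin{align}
R^{(X)}\ge\frac r2\log\frac1{\lambda+\sigma_L+D^{-2}}-\theta-O(1).\label{eqfin}
\end{align}

\subsection{Proof of part (i)}

Take $D=\min\{q,\lceil L^{1/4}\rceil\}$ and $w=\sqrt L$. For large $L$, Lemma~\ref{lemtheta} applies with $\tau=O(L^{-1/2})$, so $\theta\le1$. Since $D^{-2}\le q^{-2}+\sigma_L$, the claim follows from \eqref{eqfin}.

\subsection{Proof of part (ii)}

We may assume $\lambda+\sigma_L\le1$. Take $D=\lceil(\lambda+\sigma_L)^{-1/2}\rceil$. Then $D+1\le b/2$ for large $L$.

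Fix $l$ and $i$ as in Section~\ref{secrec}. A binary search identifies $\Sigma_i$ among the $D+1$ points of $\mathcal C$ from $N\triangleq\lceil\log(D+1)\rceil$ true answers $B_a\triangleq\mathbf 1\{\Sigma_i\ge x_a\}$, $a\in[N]$. Here $x_a\in\mathcal C$ is a function of $(Y_{l,i},B^{a-1})$, and hence also of $\Omega_i$. Let $u_a\triangleq\lfloor L/2\rfloor+1-x_a$, so that $B_a=f(\Sigma_i+u_a)$.

On $\mathcal G_i$ we have $|u_a|\le1+D+b/2\le b$. By Lemma~\ref{lemquery}, $\mathbb P[Q_i(u_a)\ne B_a|\mathcal G_i]\le\epsilon$. The estimate $Q_i(u_a)$ is a function of $(X_l,V_l,B^{a-1})$. Conditioning on whether $\mathcal G_i$ occurs, and then using Fano's inequality and \eqref{eqbad}, we obtain
\begin{align*}
H(\Sigma_i|X_l,V_l)&\le1+\mathbb P[\mathcal G_i^c]\log(D+1)+\sum_{a\in[N]}H(B_a|X_l,V_l,B^{a-1},\mathcal G_i)\\
&\le Nh_b(\epsilon)+O(1).
\end{align*}
Thus $\theta\le\frac12h_b(\epsilon)\log\frac1{\lambda+\sigma_L}+O(1)$. Since $D^{-2}\le\lambda+\sigma_L$, the claim follows from \eqref{eqfin}.

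\section{Proof of Theorem \ref{thcap} and Corollary \ref{corvote}}\label{secach}

\begin{prop}[Achievability]\label{propach}
Let $G$ be a quotient of $\mathbb Z^r$, and let $(Z,V)$ be a pair as in \eqref{eqkappa} such that the probabilities of $V$ are multiples of $1/L$. Let $c_L$ be the logarithm of the number of distinct sums of $L$ elements of the support of $Z$. There are keys and encoders, of block length $n=L$, from whose messages $\bar\Sigma$ is always recovered, and such that, for all $l\in[L]$,
\[
\frac{H(X_l)}n\le H(\bar A+Z|V)+\frac{c_L}L,\qquad\frac{H(K_l)}n\le H(Z|V)+\frac{c_L}L,\qquad R^{(U)}=H(Z|V).
\]
For every $f$ and every $T$, they satisfy \eqref{eqpriv} with $\lambda=I(\bar A;\bar A+Z|V)+c_L/L$.
\end{prop}
\begin{proof}
Fix $v_1,\dots,v_n$ whose empirical distribution is the law of $V$. Let $U$ consist of independent masks $Z_{l,i}\sim P_{Z|V=v_i}$, $l\in[L]$, $i\in[n]$. Write $Z_l\triangleq(Z_{l,i})_{i\in[n]}$ and $C_i\triangleq\sum_lZ_{l,i}$. Since $n=L$, each user can be put in charge of one of the sums $C_i$:
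\[
K_l\triangleq(Z_l,C_l),\qquad M_l\triangleq\bar S_l+Z_l,\qquad X_l\triangleq(M_l,C_l).
\]
The fusion center obtains $\bar\Sigma_i=\sum_lM_{l,i}-C_i$. The rates follow from $H(C_l)\le c_L$. For any $\mathcal T\subseteq[L]$,
\begin{align*}
I(S_{[L]};X_{[L]}|F,S_{\mathcal T},K_{\mathcal T})
&\stackrel{(a)}\le I(S_{[L]};X_{[L]},K_{\mathcal T}|S_{\mathcal T})\\
&\stackrel{(b)}\le I(S_{[L]};M_{[L]},Z_{\mathcal T}|S_{\mathcal T})+nc_L\\
&\stackrel{(c)}=n(L-|\mathcal T|)I(\bar A;\bar A+Z|V)+nc_L,
\end{align*}
where
\begin{enumerate}[(a)]
\item follows from the chain rule, since $F$ is a function of $S_{[L]}$;
\item uses that $(X_{[L]},K_{\mathcal T})$ is a function of $(M_{[L]},Z_{\mathcal T},C_{[n]})$;
\item uses the mutual independence of all the $S_{l,i}$ and $Z_{l,i}$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thcap}]
Necessity is Theorem~\ref{thcv}. For sufficiency, we may assume $\kappa_G(\lambda)<\infty$. Fix $\alpha>0$ and a feasible pair in \eqref{eqkappa} with $H(Z|V)\le\kappa_G(\lambda)+\alpha$. By \eqref{eqid}, $H(\bar A+Z|V)\le\chi_G(\lambda)+\alpha$.

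Rounding the law of $V$ to multiples of $1/L$ changes these quantities and $I(\bar A;\bar A+Z|V)$ by $o(1)$. Also, $c_L\le|\mathrm{supp}\,Z|\log(L+1)=o(L)$. By Lemma~\ref{lemper}, $\bar\Sigma_i$ determines $f_L(\Sigma_i)$ among the tallies within $\gamma L$ of the mean. Proposition~\ref{propach} thus gives $(\gamma,0)$-correct protocols that achieve
\[
(\chi_G(\lambda)+\alpha,\ \kappa_G(\lambda)+\alpha,\ \kappa_G(\lambda)+\alpha,\ \lambda),
\]
with the first two limits valid for each user. They are zero-error if $f_L$ factors through $G$. Since $\gamma$ does not depend on $\alpha$, we can let $\alpha$ tend to zero slowly with $L$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corvote}]
By \eqref{eqvote}, Theorem~\ref{thfin}(i) applies for large $L$ with $q=\lceil L^{1/4}\rceil$, for which $q^{-2}\le\sigma_L$. This gives both lower bounds.

For the upper bound, use Proposition~\ref{propach} with $G=\mathbb Z^r$, constant $V$, and $Z=\zeta_D$, where $D=\lceil\sqrt{2c_0/\lambda}\rceil$. Since $\lambda\ge\sigma_L$, we have $c_L/L\le r\log(LD)/L\le\lambda/2$ for large $L$. The leakage is then at most $\lambda$, and $R^{(X)}\le r\log(D+1)+1/2=\frac r2\log\frac1\lambda+O(1)$.
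\end{proof}

\section{Concluding remarks}\label{seccl}

For i.i.d.\ inputs, a regular sequence of symmetric functions, and correctness near the mean tally, the many-user rate region is that of a sum in one abelian group. Additive masks attain it for every collusion threshold.

Three cases remain open. First, our bounds for voting do not meet when $\lambda$ is much smaller than $\sigma_L$, because the converse discloses about $\sqrt L$ second messages. Second, we have only an outer bound when correctness is required on all inputs and the function does not factor through its group (Remark~\ref{remfar}). Third, the converse relies on the independence of the users' inputs, and we do not know the region for correlated inputs.

\appendices

\section{Proof of Lemma \ref{lemper}}\label{appper}

All integer points within $pL/r$ of $L\mu$ lie in $\Delta_L$. Clearly $0\in\Lambda$. Let $v,v'\in\Lambda$. For a small $c>0$, all large $L$, and all $t$ within $cL$ of $L\mu$, we have $f_L(t)=f_L(t-v')=f_L(t-v'+v)$. Hence $v-v'\in\Lambda$, and $\Lambda$ is a subgroup.

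The second claim is trivial if $\Lambda=\{0\}$. Otherwise, let $v_1,\dots,v_j$ be a basis of $\Lambda$. Choose $0<\gamma_0<p/r$ such that $\rho_L(\pm v_a)>\gamma_0L$ for all $a$ and all large $L$. The $v_a$ are linearly independent over $\mathbb R$, so there is $c'$ with $\sum_a|z_a|\|v_a\|\le c'\|\sum_az_av_a\|$ for all $z\in\mathbb Z^j$. Let $\gamma\triangleq\gamma_0/(1+2c')$.

Two points that are congruent modulo $\Lambda$ and within $\gamma L$ of $L\mu$ are then joined by a path with steps $\pm v_a$ that stays within $\gamma_0L$ of $L\mu$. The function $f_L$ is constant along this path.

\section{Proof of Lemma \ref{lemkappa}}\label{appkappa}

\subsection{Leakage and translations}

For a finitely supported pair $(Z,V)$ with $Z\in G$, let $Q_a$ be the law of $(a+Z,V)$, and let $\eta(a)\triangleq\|\sqrt{Q_a}-\sqrt{Q_0}\|_2$. Translations preserve the $\ell_2$ norm. Hence $\|\sqrt{Q_a}-\sqrt{Q_{a'}}\|_2=\eta(a-a')$, $\eta(-a)=\eta(a)$, and $\eta(a+a')\le\eta(a)+\eta(a')$.

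Let $B\in G$ be independent of $(Z,V)$, with finite support $\mathcal B$ and smallest probability $\beta$. With $\eta_{\mathcal B}\triangleq\max_{a,a'\in\mathcal B}\eta(a-a')$, we claim that
\begin{align}
\frac\beta2\,\eta_{\mathcal B}^2\le(\ln2)\,I(B;B+Z|V)\le\frac2\beta\,\eta_{\mathcal B}^2.\label{eqhel}
\end{align}
Let $Q\triangleq\sum_aP_B(a)Q_a$. The middle term is $\sum_aP_B(a)\mathrm{KL}(Q_a\|Q)$, in nats, and we have the standard bounds
\[
\|\sqrt{Q_a}-\sqrt Q\|_2^2\le\mathrm{KL}(Q_a\|Q)\le\sum\frac{(Q_a-Q)^2}Q.
\]
The left inequality in \eqref{eqhel} follows from $\eta(a-a')^2\le2\|\sqrt{Q_a}-\sqrt Q\|_2^2+2\|\sqrt{Q_{a'}}-\sqrt Q\|_2^2$. For the right one, convexity gives $(Q_a-Q)^2\le\sum_{a'}P_B(a')(Q_a-Q_{a'})^2$, and for $a\ne a'$ we have, pointwise,
\[
(Q_a-Q_{a'})^2\le2(Q_a+Q_{a'})\big(\sqrt{Q_a}-\sqrt{Q_{a'}}\big)^2\le\frac2\beta\,Q\big(\sqrt{Q_a}-\sqrt{Q_{a'}}\big)^2.
\]

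\subsection{Part (iii) and the upper bound in part (ii)}

Let $\psi_j\triangleq\sqrt{2/(D+1)}\sin\frac{\pi j}{D+1}$ for $j\in[D]$, and $\psi_j\triangleq0$ for all other integers $j$. Then $\sum_j\psi_j^2=1$, and $\psi_{j-1}+\psi_{j+1}=2\psi_j\cos\frac\pi{D+1}$ for $j\in[D]$. It follows that
\[
\sum_j(\psi_{j+1}-\psi_j)^2=2-2\cos\frac\pi{D+1}\le\frac{\pi^2}{D^2}.
\]
Let $\zeta_D$ have $r$ independent coordinates with law $(\psi_j^2)_j$. For $Z=\pm\zeta_D$ and constant $V$, we get $\eta(e_a)\le\pi/D$. Hence \eqref{eqhel} with $B=A$ proves (iii), with $c_0=8\pi^2/(p\ln2)$.

In $G\cong\mathbb Z^g\times G_0$, let $Z$ have $g$ such coordinates and an independent uniform component in $G_0$. Then $\eta(a)=O(1/D)$ for each fixed $a\in G$, so $I(\bar A;\bar A+Z)=O(D^{-2})$. Also, $H(Z)\le g\log D+\log|G_0|$. Taking $D$ of order $\lambda^{-1/2}$ gives the upper bound in (ii).

\subsection{The lower bound in part (ii)}

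Let $(Z,V)$ be feasible at level $\lambda\ge0$. The support of $\bar A$ contains $0$ and generates $G$. By \eqref{eqhel} and the subadditivity of $\eta$, we get $\eta(a)=O(\sqrt\lambda)$ for each fixed $a\in G$. A second use of \eqref{eqhel} shows that, for each fixed finitely supported $B$,
\begin{align}
I(B;B+Z|V)\le c_B\lambda,\label{eqB}
\end{align}
where $c_B$ does not depend on $(Z,V)$ or $\lambda$.

If $G$ is finite, take $B$ uniform on $G$. Then \eqref{eqB} reads $H(Z|V)\ge\log|G|-c_B\lambda$. A uniform $Z$ is feasible at every level, so
\begin{align}
\log|G|-c_B\lambda\le\kappa_G(\lambda)\le\log|G|.\label{eqfinG}
\end{align}
The lower bound in (ii) is trivial in this case, since $g=0$.

Now let $g\ge1$. We use the entropy power inequality \cite[Th.~17.7.3]{ct}: independent random vectors $N_1,N_2\in\mathbb R^g$ with densities and finite differential entropies satisfy $2^{2h(N_1+N_2)/g}\ge2^{2h(N_1)/g}+2^{2h(N_2)/g}$.

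Let $Z'\in\mathbb Z^g$ be finitely supported, and let $N,N'$ be uniform on $[0,1)^g$, all three independent. Then $h(Z'+N)=H(Z')$ and $h(N')=0$. The vector $B\triangleq\lfloor N+N'\rfloor$ is uniform on $\{0,1\}^g$. A density on a unit cube has non-positive differential entropy, so
\[
h(Z'+N+N')\le H(\lfloor Z'+N+N'\rfloor)=H(Z'+B).
\]
Therefore $2^{2H(Z'+B)/g}\ge2^{2H(Z')/g}+1$. Since $\log(1+x)\ge x$ on $[0,1]$,
\[
I(B;B+Z')\ge\frac g2\log\big(1+2^{-2H(Z')/g}\big)\ge\frac g2\,2^{-2H(Z')/g}.
\]
Apply this, for each value of $V$, to the projection $Z'$ of $Z$ on $\mathbb Z^g$, and view $B$ as an element of $\mathbb Z^g\times\{0\}\subseteq G$. By \eqref{eqB}, data processing, and Jensen's inequality,
\[
c_B\lambda\ge I(B;B+Z'|V)\ge\frac g2\,2^{-2H(Z'|V)/g}\ge\frac g2\,2^{-2H(Z|V)/g}.
\]
This is the lower bound in (ii).

\subsection{Part (i)}

The function $\kappa_G$ is non-increasing by definition. It is convex because two pairs can be mixed by including a selector in $V$. It is finite on $(0,\infty)$ by (ii), and hence continuous there. Its value and right-continuity at $0$ follow from \eqref{eqfinG} if $G$ is finite, and from (ii) if $G$ is infinite.

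A constant $Z$ shows that $\kappa_G(\lambda)=0$ for $\lambda\ge H(\bar A)$. By \eqref{eqid}, every feasible pair satisfies $H(Z|V)+\lambda\ge H(\bar A+Z|V)\ge H(\bar A)$. On $[0,H(\bar A)]$, the convex function $\chi_G(\lambda)=\kappa_G(\lambda)+\lambda$ thus attains its minimum at the right endpoint, so it is non-increasing. It is constant beyond that point. Hence $\chi_G$ is convex and non-increasing on $[0,\infty)$, and it inherits right-continuity from $\kappa_G$.

\end{document}
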